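# A Sharp Limit on Accelerating Bayesian Optimization with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a sharp limit on how much a source task can accelerate Bayesian optimization. The target is $f=g+\delta$, where the source $g$ and the difference $\delta$ are independent Gaussian processes with arbitrary kernels on a finite domain $\mathcal D$. Existing guarantees in this model are upper bounds for particular algorithms. Our limit holds for every algorithm, even one that knows $g$ exactly and makes noiseless adaptive linear measurements of $f$. Let $\rho_m$ be the $m$-th canonical correlation between source and target. If such an algorithm reaches regret $\epsilon$ with $m^{1-\rho_m^2}$ measurements, then Thompson sampling, with no source data, reaches average regret $\mathcal O(\epsilon\log(|\mathcal D|/\epsilon))$ after $m^{1+o(1)}$ noisy evaluations. The $o(1)$ term is explicit, and it vanishes when $m$ is large compared with $1/\epsilon$ and $\log|\mathcal D|$. In particular, a source with correlation $\rho$ can reduce a search cost $Q$ to about $Q^{1-\rho^2}$ and no further. A simple algorithm attains this exponent for squared exponential and Matérn kernels with short lengthscales, where information gain predicts only a constant-factor improvement.

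## 1 INTRODUCTION

Bayesian optimization (BO) is used when each evaluation of an objective is expensive. Data from a related task are often available, and many methods use them to reduce the number of new evaluations. Lin, Zhao, Kolar and Liu (2025) study this in the additive model $f=g+\delta$. Their DeltaBO algorithm has a regret bound in which, given enough source data, the information gain $\gamma_\delta$ of the difference replaces the information gain $\gamma_f$ of the target. They leave lower bounds open.

A comparison of two upper bounds does not tell us how much acceleration is possible. Take the model of Shilton et al. (2017), where $g$ and $\delta$ have the same kernel up to scale. There $\gamma_\delta$ and $\gamma_f$ differ by a constant factor, which suggests that transfer is nearly useless. Yet a correlated source could point to the right region of a huge domain, or guide a local search past its traps, which suggests that transfer might turn an exponential search into a polynomial one. How much can a source save, and which measure of task similarity decides this?

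We show that both suggestions are wrong. The saving can be polynomial, it is never larger while the correlation stays bounded away from one, and its largest possible exponent is a squared canonical correlation. Table 1 compares this with earlier guarantees.

**Table 1.** Guarantees for transfer in the additive model. The last two rows omit the lower-order factors given in Section 5.

| Result | Applies to | Statement |
|---|---|---|
| Shilton et al. (2017) | Env-GP, Diff-GP | regret $\tilde{\mathcal O}(\sqrt{T\gamma_f})$ |
| Lin et al. (2025) | DeltaBO | regret $\tilde{\mathcal O}(\sqrt{T(T/N+\gamma_\delta)})$ |
| Theorem 1 | all algorithms, all kernels | $m^{1-\rho_m^2}$ evaluations with the source imply $m$ without it |
| Theorem 2 | short-range kernels | $K^{1-\rho^2}$ evaluations suffice with the source, $K$ are needed without it |

**Contributions.**

- We prove a limit on transfer for every pair of kernels and every amount of source data (Theorem 1). It holds prior by prior, and it compares an arbitrary transfer algorithm with ordinary Thompson sampling.
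- We deduce that polynomial acceleration requires many canonical correlations to stay away from zero, and that $N$ source evaluations are worth at most about $N$ target evaluations (Corollary 1).
- We show that the exponent is attained (Theorem 2). This gives the exact exponent of the optimal number of target evaluations for standard kernels with short lengthscales (Corollary 2).

**Technical novelties.**

- We track the second moment matrix of the feature vector of the maximizer. Thompson sampling makes its spectrum flat, and the source can then concentrate it only to a limited extent. The scalar form of this statement is hypercontractivity. The matrix form is false in general: for $F=\theta\theta^\top/|\theta|^2$ in high dimension, $\mathbb EF$ is flat, while a noisy copy of $\theta$ creates an eigenvalue of order one. We prove that it holds, with an asymptotically sharp exponent and a doubly logarithmic loss, for rank-one functions with finitely many values (Lemma 4).
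- We control adaptive measurements by the top eigenvalues of the same matrix (Lemma 2). This uses the fact that the maximizer's feature vector is a gradient.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_1$ for the trace norm, and $\|A\|_{(T)}$ for the sum of the $T$ largest eigenvalues of $A\succeq0$. Kernels on $\mathcal D$ are treated as matrices. Logarithms are natural.

## 2 RELATED WORK

**Without theoretical guarantees.** Transfer methods for BO include multi-task Gaussian processes (Swersky et al., 2013) and search spaces learned from earlier tasks (Perrone et al., 2019). The algorithm in Section 4 is a minimal example of the second kind. Hvarfner et al. (2026) and Lee et al. (2026) study empirically when transfer helps.

**With theoretical guarantees.** The closest works are Shilton et al. (2017) and Lin et al. (2025), whose model we adopt. We do not use their bounds. Poloczek et al. (2017) use a related additive model with sources that can be queried. Huang et al. (2026) gain a factor $1-\rho^2$ in noise variance from paired observations. Their $\rho$ is a correlation between noises, and ours is a correlation between functions. Prevost et al. (2026) prove problem-dependent lower bounds for transfer in multi-armed bandits. Without transfer, Scarlett (2018) and Iwazaki (2025) analyze Bayesian regret for a fixed smooth kernel as $T\to\infty$, and Ma and Scarlett (2026) prove worst-case lower bounds for kernel bandits. We know of no earlier limit on transfer that holds for general Gaussian priors.

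**Tools.** Lemma 1 uses Gaussian rotation, as Chatterjee, Dembo and Ding (2013) and Ota (2026) do to study near-maximizers. Lemma 2 adapts the revealment argument of Schramm and Steif (2010) to linear measurements. Lemma 4 follows the approach of Gross (1975) and Neveu (1976) to the hypercontractive inequality of Nelson (1973). The entropy inequality in Lemma 3 belongs to the family of matrix entropy bounds studied by Chen and Tropp (2014). Other matrix forms of hypercontractivity appear in Ben-Aroya et al. (2008) and Beigi and King (2016). Hypercontractivity was applied to noise sensitivity by Benjamini, Kalai and Schramm (1999), and to Gaussian maximizers by Chatterjee (2008).

## 3 PRELIMINARIES

### 3.1 Bayesian Optimization

The domain $\mathcal D$ has $K\ge2$ points. An evaluation of the target at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Let $x_*$ be the maximizer of $f$, with ties broken in a fixed order. The *simple regret* of an output $\hat x$ is $\mathbb E[f(x_*)-f(\hat x)]$. The *cumulative regret* of the queries $x_1,\dots,x_n$ is

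$$R_n=\mathbb E\sum_{t=1}^n\big(f(x_*)-f(x_t)\big).$$

All expectations include the prior. Returning a uniformly chosen query gives simple regret $R_n/n$.

### 3.2 Thompson Sampling

Thompson sampling (TS) draws each query from the current posterior law of $x_*$ (Thompson, 1933; Russo and Van Roy, 2014). In this paper TS is always *source-free*: it uses the prior of $f$ and its own evaluations only.

### 3.3 Problem Setup

**Assumption 1 (Additive model).** $f=g+\delta$, where $g\sim\mathcal{GP}(0,k_g)$ and $\delta\sim\mathcal{GP}(0,k_\delta)$ are independent. The kernel $k_f=k_g+k_\delta$ satisfies $k_f(x,x)\le1$.

A *transfer policy with budget $T$* sees all of $g$. It then makes $T$ adaptive noiseless measurements of the form $\sum_xc(x)f(x)$ and outputs a point $\hat x$. It may randomize and has unlimited computation. Such a policy can simulate any algorithm that makes $T$ noisy target evaluations and any number of source evaluations. DeltaBO and Diff-GP are examples.

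The *canonical correlations* $1\ge\rho_1\ge\rho_2\ge\dots\ge0$ are the square roots of the eigenvalues of $k_f^{-1/2}k_gk_f^{-1/2}$ on the range of $k_f$, followed by zeros. If $k_g\preceq\rho^2k_f$, they are all at most $\rho$.

The model covers any side information that is jointly Gaussian with $f$, such as several source tasks or noisy source evaluations at fixed points. In that case take $g$ to be the conditional mean of $f$ given the side information. Given this $g$, the side information is independent of $f$, so a transfer policy can simulate it.

## 4 THE SHORTLIST ALGORITHM

Our limit is attained by an algorithm that uses the source only to discard points. Source evaluations have independent $\mathcal N(0,\sigma_0^2)$ noise.

**Algorithm 1 (Shortlist).** Inputs: a list size $M$ and an accuracy $\epsilon$.

1. Evaluate the source $\lceil\log K\rceil$ times at each $x\in\mathcal D$. Let $\hat Z(x)$ be the average divided by $\sqrt{k_g(x,x)}$.
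2. Keep the $M$ points with the largest $\hat Z(x)$.
3. Evaluate the target $\lceil32\sigma^2\log(2K)/\epsilon^2\rceil$ times at each kept point. Output the point with the largest average.

## 5 THEORETICAL ANALYSIS

### 5.1 Regret Analysis

Fix $\epsilon\in(0,1/2]$ and set

$$L=\log(K/\epsilon),\qquad\Lambda=\log(L/\epsilon).$$

Both exceed $1$.

**Theorem 1 (Limit on acceleration).** There is a universal constant $C$ such that the following holds under Assumption 1. Suppose that some transfer policy with budget $T\ge1$ has simple regret at most $\epsilon$. Let $m$ be any positive integer with $\rho_m<1$ and

$$T\le m^{1-\rho_m^2}.$$

Then source-free Thompson sampling satisfies $R_n/n\le210L\epsilon$ for every

$$n\ \ge\ (1+\sigma^2)\exp\left\{\Big(\sqrt{\log m}+\frac{C\Lambda}{\sqrt{1-\rho_m^2}}\Big)^2\right\}.\tag{1}$$

The proof is in Appendix A. When $\rho_m$ is bounded away from $1$ and $\Lambda^2=o(\log m)$, the right side of (1) is $(1+\sigma^2)m^{1+o(1)}$.

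**Corollary 1.** Consider a sequence of problems with fixed $\sigma$ and $\Lambda^2=o(\log T)$, in which a transfer policy with budget $T$ has simple regret at most $\epsilon$. Then source-free TS has average regret at most $210L\epsilon$ after the following number of rounds.

- **(a)** $T^{1/(1-\rho^2)+o(1)}$, if $k_g\preceq\rho^2k_f$ for a fixed $\rho<1$.
- **(b)** $T^{1+o(1)}$, if $\rho_T\to0$.
- **(c)** $(T+N)^{1+o(1)}$, if the policy sees the source only through $N$ noisy evaluations at fixed points.

**Remark.** Part (a) rules out exponential acceleration. Take $\mathcal D=\{0,1\}^d$ and any kernels with $k_g\preceq\rho^2k_f$. Suppose that source-free policies need $\exp(d^a)$ evaluations to reach regret $1$, for a fixed $a>0$. Then every transfer policy needs $\exp((1-\rho^2-o(1))d^a)$ measurements to reach regret $d^{-2}$.

**Remark (Scope).** Theorem 1 loses a factor $\mathcal O(L)$ in accuracy, and the overhead in (1) is quasi-polynomial in $L/\epsilon$. It therefore describes the cost of global search, which dominates in high dimension or at short lengthscales. It does not determine the rate of local refinement for a fixed kernel as $\epsilon\to0$. Some overhead in $1/\epsilon$ is unavoidable, because one exact measurement solves a two-point problem and no fixed number of noisy evaluations does.

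### 5.2 Sharpness of the Exponent

Let $V=\max_y\sum_xk_f(x,y)^2$. This counts, roughly, the points correlated with a given point.

**Theorem 2 (The limit is attained).** Consider a sequence of problems with $K\to\infty$ and fixed $\sigma,\sigma_0$. Suppose that $k_f(x,x)=1$, that $k_g(x,x)\ge\rho^2$ for a fixed $\rho\in(0,1]$, and that $V=K^{o(1)}$.

- **(a)** For fixed $\eta\in(0,1)$, every source-free policy with at most $K^{1-\eta}$ evaluations has simple regret at least $(\eta/4-o(1))\sqrt{2\log K}$.
- **(b)** If $\epsilon=K^{-o(1)}$, then Algorithm 1 with a suitable $M$ has simple regret at most $\epsilon$. It uses $K^{1+o(1)}$ source evaluations and at most $K^{1-\rho^2+o(1)}$ target evaluations.

The condition on $V$ holds for squared exponential and Matérn kernels with lengthscale $\ell\to0$, on a grid in $[0,1]^d$ of mesh $\ell/\log^b(1/\ell)$, for fixed $d$ and $b\ge0$. There $K=\ell^{-d+o(1)}$ and $V=\mathcal O(\log^{bd}(1/\ell))$.

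**Corollary 2.** In the setting of Theorem 2, let $k_g=\rho^2k_f$ with $\rho<1$, and let $\epsilon=(\log K)^{-a}$ for a fixed $a\ge1$. The least number of target evaluations needed for simple regret $\epsilon$ is

$$K^{1+o(1)}\ \text{without the source},\qquad K^{1-\rho^2+o(1)}\ \text{with it}.$$

Hence the exponent $1-\rho_m^2$ in Theorem 1 cannot be increased. In this example $\gamma_\delta\ge(1-\rho^2)\gamma_f$, by concavity of the logarithm. The ratio of information gains is bounded while the true acceleration is polynomial.

### 5.3 Theory-Driven Guidelines for Practice

The canonical correlations can be computed from the two kernels before the target is evaluated. For a search that would cost about $Q$ evaluations, the relevant one has index about $Q$. A source that explains a few directions of the target perfectly, and little else, cannot change the exponent.

Super-polynomial acceleration requires canonical correlations close to one. This supports the choice of Lin et al. (2025) to give $\delta$ its own kernel: a fixed multiple of the source kernel can never produce such a gain. The condition is necessary only, and a large correlation does not by itself guarantee a gain.

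## 6 CONCLUSION

A source can reduce the cost of global search from $Q$ to $Q^{1-\rho_Q^2}$ at best, up to the lower-order terms in Theorem 1. This holds for all kernels and algorithms, and the exponent is attained by standard kernels. Two questions remain open. One is whether the overhead in (1) can be made polynomial in $L/\epsilon$. The other is whether a different source-free policy can avoid the factor $L$ in accuracy, which would extend the limit to constant-factor approximation of the maximum.

## A Proof for Theorem 1

A *Gaussian problem* is a random function $f(x)=\mu(x)+\langle\phi(x),\theta\rangle$ on $\mathcal D$, where $\mu$ is arbitrary, $|\phi(x)|\le1$, and $\theta$ is a finite-dimensional standard Gaussian vector. Every posterior of the target has this form. Define

$$G=\phi(x_*),\qquad S=\mathbb E[GG^\top],\qquad w=\mathbb E\langle G,\theta\rangle,\qquad z=\sqrt{2L}.$$

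An independent copy of $x_*$ has regret exactly $w$, so $w$ is the regret of one step of TS.

The proof has three parts. If an accurate policy cannot predict $G$, then $w$ is small (Lemma 1). If $\operatorname{tr}S^2$ is small, then a transfer policy cannot predict $G$ (Lemmas 2–5). Finally, TS makes $\operatorname{tr}S^2$ small.

### A.1 Auxiliary Lemmas

For any random point $y\in\mathcal D$, which may depend on $\theta$,

$$\mathbb E\langle\phi(y),\theta\rangle\le z,\qquad\mathbb E\langle\phi(y),\theta\rangle\le z\,\mathbb E|\phi(y)|+\epsilon.\tag{2}$$

The first bound is the Gaussian maximal inequality. The second follows from $\sum_x\mathbb E(\langle\phi(x),\theta\rangle-z|\phi(x)|)_+\le Ke^{-z^2/2}=\epsilon$.

**Lemma 1.** Let $\hat x$ be a random point with simple regret $r$. Put $\hat G=\phi(\hat x)$ and $\Delta=\mathbb E|\hat G-G|$.

- **(a)** $\Delta\le2r/t+4tz$ for every $t\in(0,1]$.
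- **(b)** If $\hat x$ is $\mathcal F$-measurable and $\zeta=\mathbb E\big|\mathbb E[G\mid\mathcal F]\big|$, then $w\le192Lr+6L(\zeta+\epsilon)$.

*Proof.* Let $\xi$ be a standard Gaussian vector independent of $(\theta,\hat x)$, and put $u=\sqrt{1-t^2}$. Let $y$ be whichever of $\hat x$ and $x_*$ has the larger value of $\langle\phi(\cdot),\xi\rangle$, with ties broken by a fair coin. Given $(\theta,\hat x)$, each choice has probability $1/2$. Also $\mathbb E\langle\phi(y),\xi\rangle=\Delta/\sqrt{2\pi}$. Since $u\theta+t\xi$ is standard Gaussian,

$$\mathbb Ef(x_*)\ge\mathbb E\big[\mu(y)+\langle\phi(y),u\theta+t\xi\rangle\big]=\mathbb Ef(x_*)-\frac r2-\frac{1-u}2\,\mathbb E\langle\hat G+G,\theta\rangle+\frac{t\Delta}{\sqrt{2\pi}}.$$

As $1-u\le t^2$, every nonnegative $W\ge\mathbb E\langle\hat G+G,\theta\rangle$ satisfies

$$t\Delta\le2r+2t^2W.\tag{3}$$

By (2) we may take $W=2z$, which gives (a).

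For (b), let $e=\hat G/|\hat G|$, with $e=0$ if $\hat G=0$. Then $|\hat G|\le|\hat G-G|+\langle G,e\rangle$, and $e$ is $\mathcal F$-measurable. Hence $\mathbb E|\hat G|\le\Delta+\zeta$ and $\mathbb E|G|\le2\Delta+\zeta$. By (2) we may take $W=z(3\Delta+2\zeta)+2\epsilon$. With $t=1/(12z)$, inequality (3) gives $\Delta\le48zr+\zeta+\epsilon$. Therefore

$$w\le z(2\Delta+\zeta)+\epsilon\le96z^2r+3z(\zeta+\epsilon).$$

Finally, $z^2=2L$ and $z\le2L$. ∎

**Lemma 2.** Let $J\ge1$ be an integer and $\tau_J=12z/\sqrt J$.

- **(a)** For a fixed orthogonal projection $\Pi$,
$$\mathbb E\big\|\mathbb E[GG^\top\mid\Pi\theta]-S\big\|_1\le2\big(2J\operatorname{tr}(\Pi S)+2\tau_J\big)^{1/2}.$$
- **(b)** If $\mathcal F$ is generated by an independent random seed and $T\ge1$ adaptive linear measurements of $\theta$, then
$$\mathbb E\big|\mathbb E[G\mid\mathcal F]\big|\le2J\|S\|_{(T)}^{1/2}+\tau_J^{1/2}.$$

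*Proof.* Let $h_k$ be the $k$-th Hermite tensor, normalized so that $\mathbb E\langle A,h_k(\theta)\rangle^2=|A|^2$ for symmetric $A$. The Hermite expansion of $G$ is $\sum_{k\ge0}G_k$, where $G_k$ is the contraction of $A_k=\mathbb E[G\otimes h_k]$ with $h_k(\theta)$ in the last $k$ indices. Put $S_k=\mathbb E[G_kG_k^\top]$, so that $\sum_kS_k=S$.

Almost everywhere, $G$ is the gradient in $\theta$ of the Lipschitz function $\max f$. Integration by parts gives $A_k=\sqrt{k+1}\,\mathbb E[(\max f)\,h_{k+1}]$. Thus $A_k$ is symmetric in *all* $k+1$ indices. If $P$ is an orthogonal projection and $P^{(i)}$ denotes its action on index $i$, it follows that $\langle A_k,P^{(i)}A_k\rangle=\operatorname{tr}(PS_k)$ for every $i$. The $P^{(i)}$ commute, so $I-\prod_i(I-P^{(i)})\preceq\sum_iP^{(i)}$. Therefore

$$D_k(P):=|A_k|^2-\big|(I\otimes(I-P)^{\otimes k})A_k\big|^2\le k\operatorname{tr}(PS_k).\tag{4}$$

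Next we bound the high degrees. Let $\xi$ be an independent copy of $\theta$, let $u=1-1/J$, and let $\hat x$ be the maximizer for the parameter $u\theta+\sqrt{1-u^2}\,\xi$. Its regret is $(1-u)w\le z/J$. Lemma 1(a) with $t=J^{-1/2}$ gives $\Delta\le6z/\sqrt J$. Since $u^k\le1/2$ for $k>J$, and $|\hat G-G|\le2$,

$$\sum_{k>J}|A_k|^2\le2\sum_k(1-u^k)|A_k|^2=\mathbb E|\hat G-G|^2\le2\Delta\le\tau_J.\tag{5}$$

(a) Let $G'$ be the value of $G$ at $(I-\Pi)\theta+\Pi\xi$. It has the law of $G$ and is independent of $\Pi\theta$. So the left side of (a) is at most $\mathbb E\|GG^\top-G'G'^\top\|_1\le2\mathbb E|G-G'|$. By (4) and (5),

$$\mathbb E|G-G'|^2=2\sum_kD_k(\Pi)\le2J\operatorname{tr}(\Pi S)+2\tau_J.$$

(b) Let $P$ be the random projection onto the span of the measured directions. Given $\mathcal F$, the vector $\theta$ has the law of $P\theta+(I-P)\xi$. Under this substitution $G_k$ becomes a polynomial in $\xi$ whose degree-$k$ Hermite coefficient is $(I\otimes(I-P)^{\otimes k})A_k$. For $k\ge1$, orthogonality of the degrees $0$ and $k$ gives

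$$\mathbb E[|G_k|^2\mid\mathcal F]\ge\big|\mathbb E[G_k\mid\mathcal F]\big|^2+\big|(I\otimes(I-P)^{\otimes k})A_k\big|^2.$$

Take expectations, write $\bar P=\mathbb EP$, and use (4). This yields $\mathbb E|\mathbb E[G_k\mid\mathcal F]|^2\le k\operatorname{tr}(\bar PS_k)$. By (5) and Cauchy–Schwarz,

$$\mathbb E\big|\mathbb E[G\mid\mathcal F]\big|\le|G_0|+\sum_{k=1}^J\sqrt{k\operatorname{tr}(\bar PS_k)}+\tau_J^{1/2}\le|G_0|+J\sqrt{\operatorname{tr}(\bar PS)}+\tau_J^{1/2}.$$

We have $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P\le T$, so $\operatorname{tr}(\bar PS)\le\|S\|_{(T)}$. Also $G_0G_0^\top\preceq S$, so $|G_0|^2\le\|S\|_{(T)}$. ∎

The next two lemmas concern a general function $\psi$ of a standard Gaussian vector. We assume that $\psi$ takes at most $K$ values, all in the unit ball, and we write $F=\psi\psi^\top$. Divided differences at equal arguments are read as derivatives.

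**Lemma 3.** Let $H=\mathbb EF(\xi)$ be positive definite, with eigenvalues $\lambda_i$. In an eigenbasis of $H$, put $X_k=\mathbb E[\xi_kF]$ and $a_{ij}=\sum_k(X_k)_{ij}^2$. For $\alpha\in(0,1]$ define

$$v_{ij}=\frac{\lambda_i^\alpha-\lambda_j^\alpha}{\alpha(\lambda_i-\lambda_j)},\qquad\mathcal E=\sum_i\lambda_i^{1+\alpha}\log\frac1{\lambda_i}\ge0.$$

Then for every $B\ge1$,

$$\sum_{i,j}a_{ij}v_{ij}\le2B^{2\alpha}\mathcal E+4\big(\operatorname{tr}H^{1+\alpha}+Ke^{-B}\big).$$

*Proof.* **Step 1: an entropy inequality.** For $A\succ0$ and symmetric $X$, let

$$\mathcal Q(A,X)=\int_0^\infty\operatorname{tr}\big[X(A+uI)^{-1}X(A+uI)^{-1}\big]\,du.$$

This is the second derivative of $\operatorname{tr}A\log A$ in the direction $X$. In an eigenbasis of $A$, it is the sum of the $X_{ij}^2$ weighted by the divided differences of $\log$ at the eigenvalues. The function $\mathcal Q$ is jointly convex in $(A,X)$ (Lieb, 1973, Theorem 3).

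Let $\tilde F(\xi)\succeq0$ be bounded, with $\tilde H=\mathbb E\tilde F\succ0$ and $\tilde X_k=\mathbb E[\xi_k\tilde F]$. Realize $\xi$ as the time-one value of a Brownian motion $W$. For $t<1$, the matrix $\tilde H_t=\mathbb E[\tilde F\mid W_t]\succ0$ and its spatial derivatives $\partial_k\tilde H_t$ are martingales. They start at $\tilde H$ and $\tilde X_k$. Itô's formula and Jensen's inequality give

$$\mathbb E\operatorname{tr}\tilde H_t\log\tilde H_t-\operatorname{tr}\tilde H\log\tilde H=\frac12\int_0^t\sum_k\mathbb E\,\mathcal Q(\tilde H_u,\partial_k\tilde H_u)\,du\ge\frac t2\sum_k\mathcal Q(\tilde H,\tilde X_k).$$

Letting $t\to1$,

$$\sum_k\mathcal Q(\tilde H,\tilde X_k)\le2\big(\mathbb E\operatorname{tr}\tilde F\log\tilde F-\operatorname{tr}\tilde H\log\tilde H\big).\tag{6}$$

**Step 2: nearby eigenvalues.** Apply (6) to $\tilde F=H^{\alpha/2}FH^{\alpha/2}$, for which $\tilde H=H^{1+\alpha}$. This $\tilde F$ has rank at most one, with eigenvalue $\omega=\sum_i\psi_i^2\lambda_i^\alpha\le1$. The function $x\log x$ is convex and vanishes at $0$, and $\sum_i\psi_i^2\le1$. Hence $\omega\log\omega\le\sum_i\psi_i^2\lambda_i^\alpha\log\lambda_i^\alpha$, and so $\mathbb E\operatorname{tr}\tilde F\log\tilde F\le-\alpha\mathcal E$. Since $\operatorname{tr}\tilde H\log\tilde H=-(1+\alpha)\mathcal E$, we obtain

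$$\sum_{i,j}a_{ij}\tilde v_{ij}\le2\mathcal E,\qquad\tilde v_{ij}=(\lambda_i\lambda_j)^\alpha\,\frac{\log\lambda_i^{1+\alpha}-\log\lambda_j^{1+\alpha}}{\lambda_i^{1+\alpha}-\lambda_j^{1+\alpha}}.$$

Write $\lambda_i/\lambda_j=e^{2y}$ and $q(y)=\sinh(y)/y$. Direct substitution gives

$$\frac{v_{ij}}{\tilde v_{ij}}=q(\alpha y)\,\frac{q((1+\alpha)y)}{q(y)}\le e^{2\alpha|y|},$$

because $\log q$ is $1$-Lipschitz and $q(0)=1$. So the pairs with $B^{-2}\le\lambda_i/\lambda_j\le B^2$ contribute at most $2B^{2\alpha}\mathcal E$ to $\sum a_{ij}v_{ij}$.

**Step 3: distant eigenvalues.** Suppose $R=\lambda_i/\lambda_j>B^2$. Then

$$v_{ij}=\frac{\lambda_i^\alpha}{\lambda_j}\cdot\frac{1-R^{-\alpha}}{\alpha(R-1)}\le\frac{\lambda_i^\alpha}{\lambda_j}\cdot\frac{\log R}{R-1}\le\frac{\lambda_i^\alpha}{\lambda_j\sqrt R}\le\frac{\lambda_i^\alpha}{B\lambda_j}.$$

Let $\psi$ take the value $\psi^{(l)}$ with probability $p_l>0$. Let $F_l$ and $\omega_l$ be the corresponding values of $F$ and $\omega$, and put $\nu_l=\mathbb E[\xi\mid\psi=\psi^{(l)}]$. Jensen's inequality gives $e^{|\nu_l|^2}\le p_l^{-1}\mathbb Ee^{\langle\nu_l,\xi\rangle}$, so $|\nu_l|^2\le2\log(1/p_l)$.

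We have $X_k=\sum_lp_l\nu_{lk}F_l$. The block matrix

$$\sum_lp_l\begin{pmatrix}1&\nu_{lk}\\ \nu_{lk}&\nu_{lk}^2\end{pmatrix}\otimes F_l$$

is positive semidefinite. Taking its Schur complement gives $X_kH^{-1}X_k\preceq\sum_lp_l\nu_{lk}^2F_l$. Counting both orders of each distant pair, these pairs contribute at most

$$\frac2B\sum_k\operatorname{tr}\big(H^\alpha X_kH^{-1}X_k\big)\le\frac4B\sum_l\omega_l\,p_l\log\frac1{p_l}.$$

Now use $p\log(1/p)\le Bp+e^{-B}$, together with $\omega_l\le1$ and $\sum_lp_l\omega_l=\operatorname{tr}H^{1+\alpha}$. ∎

**Lemma 4 (Matrix hypercontractivity).** Let $\rho\in[0,1)$, $s=\sqrt{1-\rho^2}$ and $Y=\rho\theta+s\xi$, where $\theta$ and $\xi$ are independent standard Gaussian vectors. Let $B\ge1$, $\kappa=2+4\log B$ and $0<\alpha_1\le1/\kappa$. Define $\alpha_0$ by $1/\alpha_0+\kappa=(1/\alpha_1+\kappa)/s^2$. Then

$$\mathbb E\operatorname{tr}\big(\mathbb E[F(\theta)\mid Y]\big)^{1+\alpha_1}\le3\Big(\operatorname{tr}(\mathbb EF)^{1+\alpha_0}+Ke^{-B}\Big).$$

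*Proof.* Restrict to the span of the values that $\psi$ takes with positive probability. Let $W$ be a Brownian motion with $W_1=\theta$. Then $(\theta,W_{\rho^2})$ has the law of $(\theta,\rho Y)$. For $t\le\rho^2$, the matrix $H_t=\mathbb E[F\mid W_t]$ is positive definite and smooth in $(t,W_t)$. Define $\alpha=\alpha(t)$ by $1/\alpha+\kappa=(1-t)(1/\alpha_0+\kappa)$. It increases from $\alpha_0$ to $\alpha_1$ on $[0,\rho^2]$, and

$$\alpha'=\frac{\alpha(1+\kappa\alpha)}{1-t}.$$

Put $\Phi_t=\operatorname{tr}H_t^{1+\alpha(t)}+Ke^{-B}$. Given $W_t$, regard $F$ as a function of the standard Gaussian vector $(\theta-W_t)/\sqrt{1-t}$, and use the notation of Lemma 3. Then $\partial_kH_t=X_k/\sqrt{1-t}$. By Itô's formula and Lemma 3, the drift of $\Phi_t$ is

$$-\alpha'\mathcal E+\frac{\alpha(1+\alpha)}{2(1-t)}\sum_{i,j}a_{ij}v_{ij}\ \le\ \Big(\frac{\alpha(1+\alpha)B^{2\alpha}}{1-t}-\alpha'\Big)\mathcal E+\frac{2\alpha(1+\alpha)}{1-t}\Phi_t.$$

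Since $\kappa\alpha\le1$, we have $(1+\alpha)B^{2\alpha}\le e^{\kappa\alpha/2}\le1+\kappa\alpha$. The first term on the right is therefore nonpositive, and the second is at most $2\alpha'\Phi_t$. So the bounded process $e^{-2\alpha(t)}\Phi_t$ is a supermartingale. The claim follows from $e^{2\alpha_1}\le e<3$. ∎

An *$(m,\rho,T)$-observer* of $\theta$ sees three things: an independent seed, the vector $\Pi\theta$ for a fixed orthogonal projection $\Pi$ of rank at most $m$, and the noisy copy $Y=\rho\theta+s\xi$. It then makes $T$ adaptive linear measurements of $\theta$.

**Lemma 5.** There is a universal constant $C_0\ge1$ with the following property. In a Gaussian problem, let $\mathcal F$ be the information of an $(m,\rho,T)$-observer, where $\rho<1$ and $1\le T\le\min\{K,m^{s^2}\}$. If $\lambda=\operatorname{tr}S^2$ satisfies

$$\log(1/\lambda)\ge\big(\sqrt{\log m}+C_0\Lambda/s\big)^2,\tag{7}$$

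then $\mathbb E\big|\mathbb E[G\mid\mathcal F]\big|\le\epsilon$.

*Proof.* Below, $c$ denotes universal constants that do not depend on $C_0$. Put

$$S'=\mathbb E[GG^\top\mid\Pi\theta],\qquad S''=\mathbb E[GG^\top\mid\Pi\theta,Y].$$

**The measurements.** Given $(\Pi\theta,Y)$, we have $\theta=\Pi\theta+\rho(I-\Pi)Y+s\tilde\theta$, where $\tilde\theta$ is standard Gaussian on the range of $I-\Pi$. So $f/s$ is conditionally a Gaussian problem with features $(I-\Pi)\phi$. Its second moment matrix is $(I-\Pi)S''(I-\Pi)$, whose norm $\|\cdot\|_{(T)}$ is at most $\|S''\|_{(T)}$. Apply Lemma 2(b) to this problem. Since $\mathbb E|\Pi G|^2=\operatorname{tr}(\Pi S)\le\sqrt{m\lambda}$, we get

$$\mathbb E\big|\mathbb E[G\mid\mathcal F]\big|\le(m\lambda)^{1/4}+2J\big(\mathbb E\|S''\|_{(T)}\big)^{1/2}+\tau_J^{1/2}.\tag{8}$$

**Parameters.** Choose

$$J=\lceil(12z)^2(3/\epsilon)^4\rceil,\quad\eta=\Big(\frac\epsilon{6J}\Big)^4,\quad b=\sqrt{\log T},\quad\Gamma=b+\log\frac9\eta,\quad B=\Gamma+\log K.$$

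The last term of (8) is then at most $\epsilon/3$. Also $\Lambda\le\Gamma\le b+c\Lambda$. Since $T\le K$ and $\Lambda\le2L$, we have $B\le cL$, and hence $\kappa=2+4\log B\le c\Lambda$. Take $\alpha_1=1/(b+\kappa)$, and let $\alpha_0$ be as in Lemma 4.

**The source.** Apply Lemma 4 conditionally on $\Pi\theta$, to the Gaussian vector $(I-\Pi)\theta$. By convexity, $A\mapsto\operatorname{tr}A^{1+\alpha_0}$ is $2$-Lipschitz in trace norm on $\{0\preceq A\preceq I\}$. By Hölder's inequality and $\operatorname{tr}S\le1$, we have $\operatorname{tr}S^{1+\alpha_0}\le\lambda^{\alpha_0}$. Thus

$$\mathbb E\operatorname{tr}(S'')^{1+\alpha_1}\le3\big(\lambda^{\alpha_0}+2\,\mathbb E\|S'-S\|_1+e^{-\Gamma}\big).\tag{9}$$

We show that the first two terms in parentheses are each at most $e^{-\Gamma}$ when $C_0$ is large.

For the first term, $1/\alpha_0\le(b+2\kappa)/s^2$ and $b\le s\sqrt{\log m}$. So by (7),

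$$\Gamma/\alpha_0\le(b+c\Lambda)^2/s^2\le\big(\sqrt{\log m}+c\Lambda/s\big)^2\le\log(1/\lambda).$$

For the second term, use Lemma 2(a) with the degree $J'=\lceil(768z)^2e^{4\Gamma}\rceil\le e^{c\Gamma}$, for which $\tau_{J'}\le e^{-2\Gamma}/64$. Expanding the square in (7) gives $\log(1/(m\lambda))\ge C_0(b+\Lambda)\ge C_0\Gamma/c$. For large $C_0$ it follows that $J'\sqrt{m\lambda}\le e^{-2\Gamma}/64$. Lemma 2(a) then gives $2\,\mathbb E\|S'-S\|_1\le e^{-\Gamma}$. The same estimate gives $(m\lambda)^{1/4}\le e^{-\Gamma/2}\le\epsilon/3$.

**Conclusion.** The right side of (9) is at most $9e^{-\Gamma}=\eta e^{-b}$, and $T^{\alpha_1}\le e^b$. By Hölder's and Jensen's inequalities,

$$\mathbb E\|S''\|_{(T)}\le\big(T^{\alpha_1}\,\mathbb E\operatorname{tr}(S'')^{1+\alpha_1}\big)^{1/(1+\alpha_1)}\le\eta^{1/2}.$$

So the middle term of (8) is also at most $\epsilon/3$. ∎

### A.2 Main Proof

Put $\rho=\rho_m$ and $s=\sqrt{1-\rho^2}$. We may assume $T\le K$, since $K$ measurements determine $f$.

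**The transfer policy is an observer.** Write $f(x)=\langle\phi(x),\theta\rangle$, where $\theta$ is standard Gaussian of dimension $\operatorname{rank}k_f$ and $|\phi(x)|\le1$. The source is $g(x)=\langle\phi(x),\theta^g\rangle$, and we choose coordinates in which $\operatorname{Cov}(\theta^g)=\operatorname{diag}(\rho_j^2)$. Given $\theta$, the $\theta^g_j$ are independent with laws $\mathcal N(\rho_j^2\theta_j,\ \rho_j^2(1-\rho_j^2))$.

Let $\Pi$ project onto the coordinates $j<m$. For these $j$, we can sample $\theta_j^g$ from $\theta_j$. For $j\ge m$ we have $\rho_j\le\rho$. If $\rho=0$, then $\theta_j^g=0$. Otherwise $(\rho_j^2/\rho)Y_j$ has conditional mean $\rho_j^2\theta_j$ and conditional variance

$$\rho_j^4s^2/\rho^2\le\rho_j^2(1-\rho_j^2).$$

Adding independent noise to it produces a sample of $\theta_j^g$. So an $(m,\rho,T)$-observer can produce the output $\hat x$ of the transfer policy, with the correct joint law of $(\theta,\hat x)$.

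**It remains an observer under every posterior of TS.** Run TS on the same $\theta$, with independent noise and randomness. Let $\mathcal H_t$ be its history after $t$ rounds. Given $\mathcal H_t$, we have $\theta=\bar\theta_t+\Sigma_t^{1/2}\theta'$, where $\theta'$ is standard Gaussian and $0\prec\Sigma_t\preceq I$. This is a Gaussian problem with features $\Sigma_t^{1/2}\phi$. Write $G^{(t)}$, $S^{(t)}$ and $w_t$ for its versions of $G$, $S$ and $w$.

Given $\mathcal H_t$, an $(m,\rho,T)$-observer of $\theta'$ can simulate the observer of $\theta$:

- $\Pi\theta$ is determined by the projection of $\theta'$ onto the range of $\Sigma_t^{1/2}\Pi$, which has dimension at most $m$.
- From $Y'=\rho\theta'+s\xi'$ and a fresh standard Gaussian $\xi''$, the vector $\rho\bar\theta_t+\Sigma_t^{1/2}Y'+s(I-\Sigma_t)^{1/2}\xi''$ has the same joint law with $\theta$ as $Y$.
- A linear measurement of $\theta$ is a known constant plus a linear measurement of $\theta'$.

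Let $\mathcal F_t$ be $\mathcal H_t$ together with the information of this new observer. Put

$$r_t=\mathbb E[f(x_*)-f(\hat x)\mid\mathcal H_t],\qquad\zeta_t=\mathbb E\Big[\big|\mathbb E[G^{(t)}\mid\mathcal F_t]\big|\ \Big|\ \mathcal H_t\Big]\le1.$$

Then $\mathbb Er_t\le\epsilon$, and Lemma 1(b) gives

$$w_t\le192Lr_t+6L(\zeta_t+\epsilon).\tag{10}$$

**TS flattens the spectrum.** Let $k_t(x,x')=\phi(x)^\top\Sigma_t\phi(x')$ be the posterior kernel. The variance update gives

$$k_t(x_*,x_*)-k_{t+1}(x_*,x_*)=\frac{k_t(x_*,x_{t+1})^2}{\sigma^2+k_t(x_{t+1},x_{t+1})}\ge\frac{k_t(x_*,x_{t+1})^2}{1+\sigma^2}.$$

Given $\mathcal H_t$, the points $x_*$ and $x_{t+1}$ are independent and identically distributed. So the conditional mean of $k_t(x_*,x_{t+1})^2$ is $\lambda^{(t)}:=\operatorname{tr}(S^{(t)})^2$. Summing over $t$,

$$\sum_{t=0}^{n-1}\mathbb E\lambda^{(t)}\le1+\sigma^2.$$

**Conclusion.** Draw $t$ uniformly from $\{0,\dots,n-1\}$. By Markov's inequality, $\lambda^{(t)}\le(1+\sigma^2)/(n\epsilon)$ with probability at least $1-\epsilon$. Take $C=C_0+1$. Since $\log(1/\epsilon)\le\Lambda\le\Lambda^2$, condition (1) implies (7) on this event, and Lemma 5 gives $\zeta_t\le\epsilon$. Hence $\mathbb E\zeta_t\le2\epsilon$. Averaging (10),

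$$R_n/n=\mathbb Ew_t\le192L\epsilon+18L\epsilon=210L\epsilon.\qquad∎$$

## B Additional Proofs

### B.1 Proof of Corollary 1

For (a), apply Theorem 1 with $m=\lceil T^{1/(1-\rho^2)}\rceil$. For (b), take $m=\lceil T^{1/(1-\rho_T^2)}\rceil$, and note that $m\ge T$ gives $\rho_m\le\rho_T$. For (c), replace $g$ by the conditional mean of $f$ given the source data, as in Section 3.3. Its kernel has rank at most $N$, so $\rho_m=0$ for $m=T+N$. In each case the right side of (1) is $m^{1+o(1)}$. ∎

### B.2 Proof of Theorem 2

Put $u=\sqrt{2\log K}$, and fix $a\in(0,1)$. For each $y$, at most $V/a^2$ points satisfy $|k_f(x,y)|>a$. Greedy selection therefore gives $Ka^2/V=K^{1-o(1)}$ points with pairwise correlations at most $a$. The Sudakov–Fernique inequality, with independent variables of variance $1-a$ for comparison, gives $\mathbb E\max f\ge(\sqrt{1-a}-o(1))u$. Since $a$ is arbitrary,

$$\mathbb E\max f=(1-o(1))u.\tag{11}$$

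By Gaussian concentration of the maximum, for every fixed $\beta>0$,

$$\mathbb P\big(\max f\le(1-\beta)u\big)\le K^{-\beta^2+o(1)}.\tag{12}$$

**(a)** Let the policy make $n\le K^{1-\eta}$ evaluations, and put $v=(1-\eta/4)u$. Let $\mathbb P_x$ be the law of the experiment when the prior mean is $v\,k_f(x,\cdot)$. Its density with respect to $\mathbb P$ is $\exp(vf(x)-v^2/2)$. Hence

$$\mathbb P(f(\hat x)\ge v)\le e^{-v^2/2}\sum_x\mathbb P_x(\hat x=x).$$

Now compare the laws of the transcript and output under $\mathbb P$ and $\mathbb P_x$. By convexity and the chain rule, the Kullback–Leibler divergence from the first to the second satisfies

$$\mathrm{KL}_x\le\frac{v^2}{2\sigma^2}\,\mathbb E\sum_{t=1}^nk_f(x,x_t)^2.$$

For densities $p$ and $p'$ we have $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$ and $\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p\|p')$. So $\mathbb P_x(\hat x=x)\le2\mathbb P(\hat x=x)+2\,\mathrm{KL}_x$. Summing over $x$,

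$$\mathbb P(f(\hat x)\ge v)\le K^{-1+\eta/2}\big(2+nv^2V/\sigma^2\big)\le K^{-\eta/2+o(1)}.$$

Since $\mathbb E\max_xf(x)^2=\mathcal O(u^2)$, Cauchy–Schwarz gives $\mathbb Ef(\hat x)\le v+o(1)$. Together with (11), this proves (a).

**(b)** Fix $\eta\in(0,\rho/5)$ and take $M=\min\{K,\lceil K^{1-\rho^2+11\eta}\rceil\}$. Put $\varrho_x=\sqrt{k_g(x,x)}\ge\rho$ and $Z(x)=g(x)/\varrho_x$. For each $x$ we can write

$$Z(x)=\varrho_xf(x)+\sqrt{1-\varrho_x^2}\;\xi_x,$$

where $\xi_x$ is standard normal and independent of $f(x)$. Each of the following events fails with probability at most $K^{-c(\eta)}$ for large $K$, where $c(\eta)>0$.

1. $f(x_*)\ge(1-\eta^2)u$. This is (12).
2. No $x$ has both $f(x)\ge(1-\eta^2)u$ and $\xi_x\le-2\eta u$. The union bound gives failure probability at most $K^{1-(1-\eta^2)^2-4\eta^2}\le K^{-2\eta^2}$.
3. $\max_x|\hat Z(x)-Z(x)|\le\eta u$. Each error is Gaussian with variance at most $\sigma_0^2/(\rho^2\log K)$, so the union bound applies.
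4. At most $M$ points have $Z(x)\ge(\rho-5\eta)u$. The expected number of such points is at most $K^{1-\rho^2+10\eta}$, so Markov's inequality applies.

On these events $Z(x_*)\ge(\rho-3\eta)u$. Every point with $\hat Z(x)\ge\hat Z(x_*)$ then has $Z(x)\ge(\rho-5\eta)u$, so $x_*$ is kept.

By Cauchy–Schwarz, the failure events add at most $\mathcal O(uK^{-c(\eta)/2})\le\epsilon/2$ to the regret. In the last step of Algorithm 1, the expected maximal estimation error is at most $\epsilon/4$, which adds at most $\epsilon/2$. The algorithm uses $MK^{o(1)}$ target evaluations. Letting $\eta\to0$ slowly proves (b). ∎

### B.3 Proof of Corollary 2

Without the source, the lower bound is Theorem 2(a). The upper bound follows by running the last step of Algorithm 1 on all $K$ points.

With the source, the upper bound is Theorem 2(b). For the lower bound, suppose that a transfer policy reaches regret $\epsilon$ with budget $T\le K^{(1-\rho^2)(1-2\eta)}$, for a fixed $\eta\in(0,1/2)$ and infinitely many $K$. Here $\Lambda=\mathcal O(\log\log K)$ and $L\epsilon=\mathcal O(1)$. Theorem 1 with $m=\lceil K^{1-2\eta}\rceil$ shows that TS has average regret $\mathcal O(1)$ after $\lfloor K^{1-\eta}\rfloor$ rounds. Returning a uniformly chosen query of TS then contradicts Theorem 2(a). ∎
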